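# The Exact Asymptotic Price of Impulsive Escapes in Range-only Target Encirclement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speed-limited agents must keep a balanced formation centered on a non-cooperative target, using shared range measurements with Gaussian noise. The target watches the agents and drifts with root-mean-square speed at most $\bar\nu$. It also makes impulsive escapes, at least $\ell$ steps apart, whose lengths lie in a fixed interval bounded away from zero. We prove that, as $\bar\nu\to0$ and $\ell\to\infty$ at any relative rates, the minimax mean-square encirclement error is asymptotic to
$$(4P^2\bar\nu^2)^{1/3}+(P+D)\frac{\log\ell}{\ell},$$
with explicit constants $P$ and $D$. The law holds in every dimension $d\ge2$ and for every fixed positive speed limit. It is attained by turning the formation to test a suspected escape before moving its center. For an anti-synchronized pair, every preset orbit pays a strictly larger price per escape, and preset linear designs have error at least of order $\ell^{-1/2}$.

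## I. Introduction

Escort, surveillance and interception tasks require vehicles to stay arranged around a target that they do not control. When only distances are measured, localization and control are coupled, because the positions of the vehicles determine what can be learned [2], [3].

Liu, Yuan, Meng, Su and Xie [1] introduced a target that combines slow motion with impulsive escapes separated by a dwell time $\ell$. They encircle it with two anti-synchronized (AS) agents, placed on opposite sides of a preset orbit, and a least-squares estimator with forgetting. Later work adds range noise, Kalman filtering and three-dimensional motion [4], [5]. These papers bound the errors of particular designs. They leave open how small the error can be, how it depends on $\ell$, and whether preset orbits and linear estimators are the right choices.

This paper answers these questions for slow drift and rare escapes, under the assumptions of Section II. The contributions are as follows.

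1. The minimax error is found with exact leading constants. A speed-limited controller attains it against targets that react to the entire past (Theorem 1). No causal controller does better, even with unlimited speed (Theorem 2).
2. For a planar AS pair with noise variance $\sigma^2$, the optimal price of an escape lies between $3\sigma^2\log\ell$ and $4\sigma^2\log\ell$. The worst escape is one diameter long. Preset orbits raise this price by a constant factor, and preset linear designs raise it to order $\sqrt\ell$ or more (Theorem 3).
3. For escapes no longer than the radius, the AS pair is the only formation of distinct agents that attains the best price per sensor (Section IV). Static Fisher-information criteria [15] rank this collinear geometry last.

Several ingredients come from statistics. The order $\log\ell/\ell$ occurs in filtering rarely switching Markov chains [6], and separate costs for a change time and a new parameter occur in universal coding [7]. Our detector combines Page's statistic [8] with Chernoff's choice of experiment [9], as in controlled quickest detection [10]. The lower bounds use Lai's change of measure [11] and the van Trees inequality [12]. The exponent $2/3$ is classical in parameter tracking [13], and our worst drift exploits the cost of stabilizing an unstable mode through noise [14]. The new result is the exact asymptotic value of the closed-loop game, in which the sensors move with the estimate and the target reacts to them.

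## II. Problem formulation

Fix $d\ge2$, $N\ge2$, a radius $r>0$, and unit vectors $a_1,\dots,a_N\in\mathbb R^d$ with $\sum_i a_i=0$. The AS pair is the case $N=2$. The agents and their measurements obey
$$x_i(k+1)=x_i(k)+u_i(k),\quad |u_i(k)|\le V,\qquad y_i(k)=|s(k)-x_i(k)|+\sigma w_i(k).\tag{1}$$
Here $V,\sigma>0$, the target is at $s(k)$, and the $w_i(k)$ are independent standard Gaussians. The agents share a frame and their measurements. A controller chooses $u(k)$ from $y(0),\dots,y(k)$ and private randomness.

Let $c(k)$ be the centroid of the agents, and call $z(k)=s(k)-c(k)$ the *offset*. The encirclement error is
$$e(k)^2=\min_{Q\in SO(d)}\frac1N\sum_i|x_i(k)-s(k)-rQa_i|^2\ \ge\ |z(k)|^2.\tag{2}$$
Equality holds when the agents are in formation, that is, $x_i=c+rQa_i$. For a pair, $2|z|$ is the norm of the AS error in [1].

The target moves according to
$$s(k+1)=s(k)+\nu(k)+\sum_m\theta_m\mathbf 1\{k=k_m\}.\tag{3}$$
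For fixed $0<\underline\theta<\bar\theta$, it must satisfy
$$k_{m+1}-k_m\ge\ell,\qquad \underline\theta\le|\theta_m|\le\bar\theta,\qquad \sum_{k\in I}|\nu(k)|^2\le r\bar\nu\tag{4}$$
for every interval $I$ of at most $r/\bar\nu$ steps. The last condition bounds the root-mean-square speed over the time needed to drift one radius. It is implied by the bound $|\nu(k)|\le\bar\nu$ of [1]. The target may choose its drift, escape times and escape vectors using the entire past, but it cannot foresee the noise.

**Problem 1.** Determine
$$J^*(\bar\nu,\ell)=\inf_{\text{controllers}}\ \sup_{\text{targets}}\ \limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\,e(k)^2$$
as $\bar\nu\to0$ and $\ell\to\infty$, with all other data fixed and arbitrary initial positions.

The answer involves the range deviations $\mu_i(\theta,Q)=|\theta-rQa_i|-r$ and the quantities
$$K(\theta,Q)=\frac{|\mu(\theta,Q)|^2}{2\sigma^2},\qquad K(\theta)=\max_{Q\in SO(d)}K(\theta,Q),$$
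$$P=\frac{d^2\sigma^2}{N},\qquad D=\max_{\underline\theta\le|\theta|\le\bar\theta}\frac{|\theta|^2}{K(\theta)}.\tag{5}$$
The function $K(\theta)$ is continuous. Placing one agent opposite to $\theta$ shows that $K(\theta)\ge|\theta|^2/(2\sigma^2)$. We will prove that $J^*/F\to1$, where
$$F(\bar\nu,\ell)=(4P^2\bar\nu^2)^{1/3}+(P+D)\frac{\log\ell}{\ell}.\tag{6}$$

## III. Estimator and controller design

The class of targets grows when $\ell$ decreases or $\bar\nu$ increases. Replacing $\ell$ by $\min(\ell,\lfloor1/\bar\nu\rfloor)$, and then $\bar\nu$ by $\max(\bar\nu,\ell^{-3/2})$, changes $F$ by a factor $1+o(1)$. For the design and the upper bound we may therefore assume
$$\ell^{-3/2}\le\bar\nu\le\ell^{-1}.\tag{7}$$
Fix $\varepsilon\in(0,1/4)$ and put
$$L=\log\ell,\qquad \delta=1/L,\qquad n=\lceil L^{1/4}\rceil,\qquad H=\Big(\frac{2P}{27\bar\nu^2}\Big)^{1/3}.$$
The letter $C$ denotes constants depending only on the fixed data. Terms $o(1)$ are uniform over targets and histories, and $\ell$ is taken large.

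The agents first assemble in formation and then move rigidly, so $e=|z|$. They can reach any orientation in at most $C$ steps.

### A. Estimator design

Let $Q_1,\dots,Q_q$ be the signed permutation matrices of determinant one, and put $v_{ji}=Q_ja_i$. Then
$$\sum_i v_{ji}=0,\qquad \frac d{qN}\sum_{j,i}v_{ji}v_{ji}^T=I.\tag{8}$$
A *scan of dwell $m$* keeps the center fixed and takes $m$ readings in each orientation $Q_j$. It lasts at most $qm+C$ steps. From the averaged readings $\bar y_{ji}$, form
$$Z=-\frac d{2rqN}\sum_{j,i}\bar y_{ji}^{\,2}v_{ji},\qquad Y=-\frac d{qN}\sum_{j,i}\bar y_{ji}v_{ji}.\tag{9}$$
Both estimate the offset. The first uses the cancellation of squared ranges from [1] and works at any distance. The second is used near the center.

### B. Controller design

The controller alternates between two phases, starting with acquisition.

**Acquisition.** A *pass* consists of scans of dwell $n,n^2,\dots,n^{24}$, each followed by a full-speed translation through $Z$. It ends with two checking scans of dwell $n^{24}$, without translation. If both checks give $|Z|\le\delta$, tracking begins. Otherwise the pass is repeated.

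**Tracking.** Set $S=0$ and $b=qn$. For $t=0,1,\dots$, define
$$\Phi_t=\min(L^6+bt,H),\qquad g_t=\frac{b+\Phi_{t+1}-\Phi_t+b\Phi_t^2/(3H^2)}{2\Phi_t}.\tag{10}$$
Note that $b/2\le g_t\Phi_t\le7b/6$. Cycle $t$ has four parts.

1. Make a scan of dwell $n$.
2. If $|Z|>\underline\theta/2$, turn to an orientation $Q$ maximizing $K(Z,Q)$ and *hold* it for $n^2$ steps. At each of these steps, with $\mu=\mu(Z,Q)$, update
$$S\leftarrow\max(0,S+X),\qquad X=\frac{\mu^T(y-r\mathbf 1)-|\mu|^2/2}{\sigma^2}.\tag{11}$$
3. Translate through $g_tY$, shortened to length $L^{-4}$ if necessary.
4. Return to acquisition if $S\ge(1+3\varepsilon)L$ (an *alarm*), or if this tracking phase has lasted at least $\ell^2$ steps (a *timeout*).

A hold changes only the orientation, so a suspected escape is tested without leaving the current center. In the plane all turns can be counterclockwise, and the agents then keep circling. The powers of $n$ are chosen for ease of proof.

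### C. Convergence analysis

The *cost* of a set of steps is $\sum e(k)^2$, and its *energy* is $\sum|\nu(k)|^2$. Each lemma below holds conditionally on the history at the start of the steps it concerns.

**Definition 1.** An acquisition has a *clean start* if its initial offset has norm at most $\bar\theta+1$ and an escape occurred in the preceding $\ell/2$ steps. It is *valid* if its final offset $z_0$ satisfies $|z_0|\le2\delta$, or if an escape $\theta$ occurred in its last scan and $|z_0-\theta|\le2\delta$.

**Lemma 1 (one scan).** Suppose a scan of dwell $m$ starts at offset $z$, and the target travels a path of length $\Delta$ during it. Normalize its $qN$ noise averages to be standard Gaussian, and let $\omega$ be the maximum of $1$ and their absolute values. Then
$$|Z-z|\le C(\Delta+\Delta^2)+\frac{C\omega}{\sqrt m}\Big(1+|z|+\Delta+\frac\omega{\sqrt m}\Big).\tag{12}$$
If $|z|\le r/2$, then
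$$Y=z+\xi+f(z)+f',\qquad |f(z)|\le C|z|^2,\quad |f'|\le C\Delta,\tag{13}$$
where $\xi$ is a centered Gaussian vector, independent of the past, with $\mathbb E|\xi|^2=P/(qm)$.

*Proof.* The square of an averaged true range differs from the average of its square by at most $\Delta^2$. Also,
$$|z(k)-rv_{ji}|^2=|z(k)|^2+r^2-2r\,z(k)^Tv_{ji}.$$
By (8), the terms independent of $i$ cancel in $Z$, and the last term gives $z+O(\Delta)$. Restoring the noise and expanding the square gives (12).

For (13), use $|z-rv_{ji}|=r-z^Tv_{ji}+O(|z|^2)$ and (8). The noise term has second moment $(d/(qN))^2\,qN\sigma^2/m=P/(qm)$. ∎

**Lemma 2 (acquisition).** An acquisition starting at distance $\rho$ from the target ends almost surely, and
$$\mathbb E[\text{cost}+L^6|z_0|^2]\le L^C(1+\rho)^3,\qquad \mathbb E[(1+|z_0|)^3;\text{not valid}]\le\ell^{-30}(1+\rho)^3.$$
After a clean start, the first expectation is $o(L)$.

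*Proof.* Let $\omega$ now be the maximum over all scans of a pass. Then $\mathbb P(\omega>x)\le Ce^{-x^2/2}$.

By (4) and (7), the target moves at most $\bar\theta\chi+Cm\ell^{-1/2}$ in $m$ steps, where $\chi$ indicates that an escape occurs in those steps. A translation takes at most $1+|Z|/V$ steps. By (12), a scan of dwell $m\le n^{24}$ and its translation therefore change the offset from $z$ to $z'$ with
$$\max(|Z-z|,|z'|)\le C\chi+C\omega^2(1+|z|)/\sqrt m.\tag{14}$$
Iterating, a pass costs at most $L^C\omega^C(1+\rho)^3$. It ends at a distance $\rho'$ satisfying
$$1+\rho'\le C\omega^C(1+\rho/\sqrt n).$$

Let $W_p=(1+\rho_p)^3$ if pass $p$ occurs and starts at distance $\rho_p$, and let $W_p=0$ otherwise. For a constant $C_1$, whenever pass $p$ occurs,
$$\mathbb E[W_{p+1}\mid\text{past}]\le C_1+W_p/4\le W_p/2+C_1\mathbf 1\{W_p\le4C_1\}.$$
Suppose $W_p\le4C_1$ and $\omega\le n^{1/8}$ in this pass and the next. By (14), the offsets stay bounded and the two passes last fewer than $\ell$ steps. One of them contains no escape, and that pass succeeds.

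Thus, from $W_p\le4C_1$, acquisition ends within two passes with probability at least $1/2$. The expected number of passes starting in this set is consequently at most $4$. Summing the preceding inequality gives
$$\sum_p\mathbb EW_p\le C(1+\rho)^3.$$
This proves termination and the first bound.

If $\omega\le L$, then (12) shows that a successful check containing no escape has $|z|\le3\delta/2$. At least one of the two checks contains no escape. An invalid acquisition therefore has $\omega>L$ in its last pass. Summing the Gaussian tail bound over passes gives the second bound.

Finally, suppose the start is clean and $\omega\le n^{1/8}$ in the first pass. That pass contains no escape and succeeds. After its $j$th translation, the offset is at most $C\omega^2n^{-j/2}$. Hence its cost is at most $C\omega^4n$, and $L^6|z_0|^2\le C\omega^4$. The event $\omega>n^{1/8}$ contributes $o(1)$ by the bounds already proved. Since $n=o(L)$, the last claim follows. ∎

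For a tracking phase, let $\tau\le2\ell^2$ be its length and $\mathcal E$ its energy. Let $z_t$ be the offset at the start of cycle $t$, and let $\xi_t$ be the noise in (13). Put $\pi_{j,t}=\prod_{i=j+1}^t(1-g_i)$. A *mishap* occurs in cycle $t$ if
$$|\xi_t|>L\qquad\text{or}\qquad\Big|\sum_{j\le t}\pi_{j,t}g_j\xi_j\Big|>\delta.$$
A cycle is *quiet* if no earlier cycle of the phase contains an escape or a mishap.

**Lemma 3 (tracking).** Suppose $|z_0|\le2\delta$.

(a) A mishap has probability at most $\ell^{-30}$, and every quiet cycle has $|z_t|\le4\delta$.

(b) The expected cost of the quiet cycles is at most
$$(1+o(1))\Big(L^6|z_0|^2+PL+\mathbb E\Big[\frac{4P}{9H}\tau+3H^2\mathcal E\Big]\Big).$$

(c) An alarm ends a quiet cycle containing no escape with probability at most $\ell^{-1-\varepsilon}\mathbb E\tau$.

*Proof.* (a) The $\xi_t$ are independent Gaussians, the gains are deterministic, and $\sum_j\pi_{j,t}g_j\le1$. The weighted sum in the definition of a mishap therefore has second moment at most $(P/b)\max_jg_j\le CL^{-6}$. A union bound over the cycles gives the probability estimate.

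Consider a cycle with $|z_t|\le4\delta$ and no escape or mishap. Its translation is not shortened, since $g_t|Y|\le CbL^{-5}$. Let $\lambda_t\le Cn^2$ be its length and $\mathcal E_t$ its energy. The target travels $\Delta_t\le\sqrt{\lambda_t\mathcal E_t}$, and (13) gives
$$z_{t+1}=A_t+B_t,\qquad A_t=(1-g_t)z_t-g_tf(z_t)-g_t\xi_t,\qquad |B_t|\le(1+Cg_t)\Delta_t.\tag{15}$$

Any $\lceil H/b\rceil$ consecutive cycles last at most $CnH\le r/\bar\nu$ steps. By (4), the drift during them has length at most $C\sqrt{nH\bar\nu}=o(\delta)$. Since $g_j\ge b/(2H)$, the weights $\pi_{j,t}$ decay geometrically across such groups. Unrolling (15), induction gives
$$|z_{t+1}|\le2\delta+\delta+C\delta^2+o(\delta)\le4\delta.$$

(b) Whether a cycle is quiet is known at its start. For the calculation, modify each quiet cycle by leaving its translation unshortened and by freezing the target if it attempts an escape. Only the last quiet cycle can be affected, and its true cost is $O(n^2)=o(L)$. Equation (15) now holds in every quiet cycle.

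Put $\kappa=\Phi_t/(3H^2)$, so that $b\kappa\le g_t$. Young's inequality with parameter $\kappa\lambda_t$ gives
$$|z_{t+1}|^2\le(1+\kappa\lambda_t)|A_t|^2+(1+o(1))\,\mathcal E_t/\kappa.$$
This bound is pathwise, so it permits the drift to depend on the noise. Writing $\mathbb E_t$ for expectation at the start of the cycle,
$$\mathbb E_t|A_t|^2\le(1-2g_t+o(g_t))|z_t|^2+g_t^2P/b.$$
By (12), a hold requires $\omega>n^{1/8}$, which has probability $o(n^{-2})$. Without a hold, $\lambda_t\le b+C$. Consequently,
$$\mathbb E_t|z_{t+1}|^2\le(1-2g_t+b\kappa+o(g_t))|z_t|^2+(1+o(1))\Big(\frac{g_t^2P}{b}+\frac{\mathbb E_t\mathcal E_t}{\kappa}\Big).$$

Use the Lyapunov function $\Phi_t|z_t|^2$. The choice (10) gives
$$\Phi_{t+1}(1-2g_t+b\kappa+o(g_t))=\Phi_t-b+o(b).$$
It follows that
$$(1-o(1))\,b|z_t|^2\le\Phi_t|z_t|^2-\Phi_{t+1}\mathbb E_t|z_{t+1}|^2+(1+o(1))\Big(\frac{P\Phi_tg_t^2}{b}+3H^2\mathbb E_t\mathcal E_t\Big).\tag{16}$$
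When $\Phi_t=H$, the term $P\Phi_tg_t^2/b$ equals $4Pb/(9H)$. When $\Phi_t<H$, it is at most $Pb/\Phi_t+Cb/H$. The latter terms sum to at most $P\log H+C\le PL+C$.

The expected cost of the cycle is at most
$$\mathbb E_t[\lambda_t(|z_t|+\Delta_t)^2]\le(1+o(1))b|z_t|^2+L^C\mathbb E_t\mathcal E_t.$$
Since $L^C=o(H^2)$, summing (16) over the quiet cycles proves (b).

(c) In a hold step of a quiet cycle, before any escape, the conditional mean $h$ of $y-r\mathbf 1$ satisfies $|h|\le C\delta$. Also $|\mu|\ge|Z|>\underline\theta/2$. Hence
$$\log\mathbb E\big[e^{(1-\varepsilon)X}\mid\text{past}\big]=\frac{1-\varepsilon}{\sigma^2}\Big(\mu^Th-\frac\varepsilon2|\mu|^2\Big)\le0.$$
An alarm requires the increments from some hold step onward to sum to at least $(1+3\varepsilon)L$. For each starting step, the maximal inequality for nonnegative supermartingales bounds this probability by $\ell^{-(1-\varepsilon)(1+3\varepsilon)}\le\ell^{-1-\varepsilon}$. Sum over starting steps. ∎

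**Lemma 4 (detection).** Suppose a cycle starts with offset within $6\delta$ of an escape vector $\theta$, and this escape occurred in the preceding $L^7$ steps. Except with probability $\ell^{-30}$, tracking ends within $CL^3$ steps and the next acquisition has a clean start. The expected tracking cost during these steps is at most
$$(1+4\varepsilon+o(1))\,L|\theta|^2/K(\theta).$$

*Proof.* During $CL^3$ steps there is no further escape, the drift is $o(1)$, and the center moves by $O(1/L)$. The offset therefore remains $\theta+o(1)$.

Group the cycles into blocks of $\lceil(1+4\varepsilon)L/(n^2K(\theta))\rceil$. Each block lasts at most $(1+4\varepsilon+o(1))L/K(\theta)$ steps.

With conditional probability $1-o(1)$, all scans in a block have $\omega\le n^{1/8}$, and hence $Z=\theta+o(1)$. Each such scan triggers a hold. Its increments (11) have conditional mean $K(\theta)+o(1)$ and bounded conditional variance. By Chebyshev's inequality, the block produces an alarm with conditional probability $1-o(1)$, unless a timeout comes first.

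The expected number of blocks used among the first $\lceil L^2\rceil$ is thus $1+o(1)$. All of them fail with probability at most $2^{-L^2}$. ∎

**Theorem 1.** Under (1)–(4), for every fixed $V>0$,
$$J^*(\bar\nu,\ell)\le(1+o(1))F(\bar\nu,\ell)\qquad(\bar\nu\to0,\ \ell\to\infty).$$

*Proof.* A *round* is an acquisition followed by a tracking phase. Call it *exceptional* if the acquisition is invalid, a mishap occurs, or the exceptional event of Lemma 4 occurs. Every tracking phase has cost at most $C\ell^6(1+|z_0|)^3$, and the cube of its final distance obeys the same bound. By Lemmas 2–4, exceptional rounds contribute at most $C\ell^{-24}(1+\rho)^3$ to either expectation.

A non-exceptional round ends in one of two ways. It may handle an escape, in which case the next start is clean. Otherwise it ends at bounded distance, by a false alarm or a timeout.

Let $\chi_j$ indicate that round $j$ contains an escape in its last checking scan or its tracking phase. Put $R_j=0$ if round $j-1$ was non-exceptional and handled an escape. Otherwise put $R_j=(1+\rho_j)^3$, where $\rho_j$ is the initial distance. Conditionally on the start of round $j$, the lemmas give
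$$\mathbb E[\text{cost}_j]\le(1+o(1))\,\mathbb E\Big[\frac{4P\tau_j}{9H}+3H^2\mathcal E_j+PL+(1+4\varepsilon)DL\chi_j\Big]+L^CR_j,$$
$$\mathbb ER_{j+1}\le C\ell^{-1-\varepsilon}\mathbb E\tau_j+\ell^{-20}(1+R_j).$$
Here a timeout has probability at most $\ell^{-2}\mathbb E\tau_j$.

Sum over rounds that start before time $T$. Up to terms independent of $T$, (4) gives
$$\sum\tau_j\le T,\qquad\sum\mathcal E_j\le(1+o(1))\bar\nu^2T,\qquad\sum\chi_j\le T/\ell.$$
The recursion for $R_j$ then yields $\mathbb E\sum R_j\le CT\ell^{-1-\varepsilon}$, again up to a term independent of $T$. The number of rounds is at most $\sum\chi_j+\sum R_j$. Therefore
$$J^*\le(1+o(1))\Big(\frac{4P}{9H}+3H^2\bar\nu^2+\big(P+(1+4\varepsilon)D\big)\frac L\ell\Big).$$
By the choice of $H$, the first two terms sum to $(4P^2\bar\nu^2)^{1/3}$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

For the converse, drop (7) and allow the agents to move arbitrarily. Conditioning on the controller's private randomness makes its actions functions of the readings. We use a truncated form of the van Trees inequality [12].

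**Lemma 5.** Let $U\in\mathbb R^d$ have a compactly supported $C^1$ density $p$ with $I_0=\int|\nabla p|^2/p<\infty$. Suppose $s(t)$ equals $\beta_tU$ plus a function of the readings before $t$, where $\beta_t\ge0$ is deterministic. Then every controller satisfies, for $0<R\le\infty$,
$$\mathbb E\min(|z(k)|^2,R^2)\ge\frac{d^2\beta_k^2\,\mathbb P(|z(k)|<R)^2}{I_0+(N/\sigma^2)\sum_{t<k}\beta_t^2}.\tag{17}$$

*Proof.* For fixed readings before time $k$, the joint density is Lipschitz and compactly supported in $U$. Its logarithmic gradient is
$$\mathcal S=\frac{\nabla p(U)}{p(U)}+\frac1\sigma\sum_{t<k}\sum_i\beta_tw_i(t)\,o_i(t),$$
where $o_i(t)$ is the unit vector from agent $i$ to the target. The summands are orthogonal in $L^2$, so $\mathbb E|\mathcal S|^2$ is the denominator in (17).

Let $\psi$ be projection onto the ball of radius $R$. Then $\operatorname{div}\psi\ge d\,\mathbf 1\{|z|<R\}$ almost everywhere. Integration by parts in $U$ gives
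$$-\mathbb E[\psi(z(k))^T\mathcal S]=\beta_k\,\mathbb E\operatorname{div}\psi(z(k)).$$
Apply the Cauchy–Schwarz inequality. ∎

**Theorem 2.** Under (1)–(4), even with $V=\infty$,
$$J^*(\bar\nu,\ell)\ge(1-o(1))F(\bar\nu,\ell)\qquad(\bar\nu\to0,\ \ell\to\infty).$$
Together with Theorem 1, this gives $J^*/F\to1$.

*Proof.* Fix a small $\varepsilon>0$. The target uses two kinds of episode. The bound for each is conditional on the entire history at its start.

*Step 1: escape episodes.* Choose $\theta_*$ with $\underline\theta<|\theta_*|<\bar\theta$ and $|\theta_*|^2/K(\theta_*)\ge(1-\varepsilon)D$. Put
$$\ell'=\lfloor\ell/L\rfloor,\qquad m=\lfloor(1-2\varepsilon)L/K(\theta_*)\rfloor,\qquad W=\lfloor\ell'/m\rfloor.$$
The episode lasts $2\ell'$ steps and has no drift. Its first half contains $W$ consecutive slots of length $m$. At the start of a uniformly random slot, the target escapes by $\theta=\theta_*+U$. Here $U$ has a density as in Lemma 5, supported in a ball of a fixed radius $\eta$ that is small in terms of $\varepsilon$ and $\theta_*$.

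We claim that the expected cost is at least $(1-C\varepsilon)(P+D)L$. We may assume that it is at most $L^2$.

Let $\mathbb P_\infty$ be the law with no escape. Let $G_j$ be the event that, at some time in slot $j$, the error (2) relative to the *old* target position exceeds $\eta$. For $j\le(1-\varepsilon)W$, the escape comes after slot $j$ with probability at least $\varepsilon$. Hence
$$\sum_{j\le(1-\varepsilon)W}\mathbb P_\infty(G_j)\le\frac{L^2}{\varepsilon\eta^2}.\tag{18}$$

Let $\mathbb P_{j,\theta}$ be the law with escape $\theta$ in slot $j$. Let $\Lambda$ be its log-likelihood ratio against $\mathbb P_\infty$, stopped just before the first time witnessing $G_j$, or at the end of the slot. The readings up to this point determine $G_j$.

Under $\mathbb P_{j,\theta}$, each of the at most $m$ increments of $\Lambda$ has conditional mean at most $K(\theta_*)+C\eta$ and bounded conditional variance. For small $\eta$, Chebyshev's inequality gives $\mathbb P_{j,\theta}(\Lambda>(1-\varepsilon)L)=o(1)$. Changing measure,
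$$\mathbb P_{j,\theta}(G_j)\le\ell^{1-\varepsilon}\mathbb P_\infty(G_j)+o(1).$$
Average over $j$ and use (18). With probability at least $1-3\varepsilon$, the agents remain within error $\eta$ of the old position throughout the escape slot. Its expected cost is therefore at least
$$(1-3\varepsilon)\,m\,(|\theta_*|-2\eta)^2\ge(1-C\varepsilon)DL.$$

Next condition on the escape time, and apply Lemma 5 with $\beta_t=1$ and $R=\infty$. The steps after the escape slot cost at least
$$\sum_{m\le t<\ell'}\frac{d^2}{I_0+Nt/\sigma^2}=(P-o(1))L.$$
This proves the claim.

*Step 2: drift episodes.* Put
$$\nu_1=(1-\varepsilon)\bar\nu,\qquad J_1=(4P^2\nu_1^2)^{1/3},\qquad\alpha=J_1/(2P),$$
so that $\alpha^2J_1=\nu_1^2$. Let $M=\lceil1/\varepsilon\rceil$, $T_0=\lceil1/\alpha\rceil$ and $T_1=MT_0$.

Draw $U=\sqrt{J_1}\,U_0$, where $U_0$ has a fixed density as in Lemma 5 on the unit ball. For $T_0$ steps, use $\nu(k)=U/T_0$, whose norm is at most $\nu_1$. For the next $T_1$ steps, flee from the centroid using
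$$\nu(k)=\alpha z(k).$$
For now, ignore the energy constraint.

At fleeing step $j$, Lemma 5 applies with $\beta=(1+\alpha)^j$. Its denominator is at most
$$\frac C\alpha+\frac{N(1+\alpha)^{2j}}{2\alpha\sigma^2}.$$
Take $R^2=MJ_1$. If $\mathbb P(|z|\ge R)\ge1/M$, the left side of (17) is already at least $J_1$. Otherwise use (17). In both cases,
$$\mathbb E\min(|z|^2,MJ_1)\ge\frac{(1-1/M)^2J_1}{1+C(1+\alpha)^{-2j}}.$$
Let $\Gamma=\min(\sum|z|^2,MT_1J_1)$, with the sum over the fleeing steps. Since $\Gamma\ge\sum\min(|z|^2,MJ_1)$,
$$\mathbb E\Gamma\ge(1-C/M)T_1J_1.\tag{19}$$

*Step 3: enforcing the energy constraint.* Within an episode, stop fleeing as soon as the running sum of $|z|^2$, including the current step, exceeds $MT_1J_1$. The episode still costs at least $\Gamma$, and its fleeing energy is at most $\alpha^2\Gamma$.

Group successive drift episodes into batches of $M^4$. Also stop fleeing for the rest of a batch when the total of these truncated running sums exceeds $M^4T_1J_1$. The batch then costs at least
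$$\min\Big(\sum\Gamma,\ M^4T_1J_1\Big),$$
where the variables $\Gamma$ refer to the process without the batch rule.

Each $\Gamma$ lies in $[0,MT_1J_1]$. Their sum therefore differs from the sum of their conditional means by a martingale with $L^2$ norm at most $M^3T_1J_1$. By (19), the expected batch cost is at least $(1-C/M)M^4T_1J_1$.

The energy of a batch is at most $\nu_1^2M^4(T_0+T_1)$. An interval of at most $r/\bar\nu$ steps meets at most two batches that it does not contain. Its energy is thus at most
$$\nu_1^2\big(r/\bar\nu+2M^4(T_0+T_1)\big).$$
This is at most $r\bar\nu$ for small $\bar\nu$, because $T_0=O(\bar\nu^{-2/3})$.

*Step 4: combining the episodes.* In each period of $\ell+2\ell'$ steps, play one escape episode and then $\lfloor\ell/(T_0+T_1)\rfloor$ drift episodes. This target satisfies (4). The episodes occupy disjoint times, so their costs add. Rounding their number loses only $O(M)=o(L)$ per period. The long-run expected cost per step is therefore at least $(1-C\varepsilon-o(1))F$. Let $\varepsilon\to0$. ∎

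## IV. Examples and comparisons

The results in this section are analytical. No simulations or experiments are reported.

**The anti-synchronized pair.** If $d_1,d_2$ are the two ranges after an escape $\theta$, then
$$|\mu(\theta,Q)|^2=2|\theta|^2+4r^2-2r(d_1+d_2).$$
The triangle inequality gives $d_1+d_2\ge2\max(r,|\theta|)$, with equality when the baseline is parallel to $\theta$. The pair should therefore point along the suspected escape, and
$$\frac{|\theta|^2}{K(\theta)}=\begin{cases}\sigma^2,&|\theta|\le r,\\[4pt]\dfrac{\sigma^2|\theta|^2}{(|\theta|-r)^2+r^2},&|\theta|>r.\end{cases}$$
This ratio lies in $[\sigma^2,2\sigma^2]$ and is largest at $|\theta|=2r$. In the plane $P=2\sigma^2$, so
$$J^*\sim(16\sigma^4\bar\nu^2)^{1/3}+\frac{\sigma^2\log\ell}{\ell}\times\begin{cases}3,&\bar\theta\le r,\\4,&\underline\theta\le2r\le\bar\theta.\end{cases}$$

**Other formations.** We have $|\mu_i(\theta,Q)|\le|\theta|$, with equality only if $Qa_i$ is parallel to $\theta$. Hence
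$$N(P+D)\ge(d^2+2)\sigma^2.$$
When $\bar\theta\le r$, equality holds exactly for collinear formations. Among formations of distinct agents, only the AS pair is collinear. The coefficient $P$ is the same for all shapes with $N$ agents, while a collinear shape can direct all its sensitivity along a suspected escape.

**Preset and linear designs.** Call a controller *preset* if the sequences $x_i(k)-c(k)$ are deterministic. For a pair, put
$$\varpi(k)=-\tfrac12\big(y_1(k)^2-y_2(k)^2-|x_1(k)|^2+|x_2(k)|^2\big).$$
Call a preset controller *linear* if $c(k)$ is an affine function of the earlier values of $\varpi$, with deterministic coefficients. The unsaturated estimator and controller of [1] have this form for every choice of gains.

Let $\bar K(\theta)$ be the average of $K(\cdot,Q)$ over the sphere of radius $|\theta|$. It does not depend on $Q$. Define $\bar D$ by replacing $K$ with $\bar K$ in (5).

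**Theorem 3.** Assume (1)–(4), with any $V\le\infty$.

(a) For preset controllers, Theorem 2's lower bound holds with $\bar D$ in place of $D$. For a pair, $\bar D>D$. For a planar pair with $\bar\theta\le r$, we have $P+\bar D\ge4\sigma^2$, whereas $P+D=3\sigma^2$.

(b) For large $\ell$, every preset linear controller for a pair has worst-case long-run mean-square error at least $\ell^{-1/2}/C$, even without drift.

*Proof.* (a) The best-fitting rotation $Q(k)$ in (2) can now be chosen deterministically. In Step 1 of Theorem 2, use $\bar K$ to choose $|\theta_*|$ and $m$. By averaging over directions, each slot has a vector $\theta_{*,j}$ of that length with
$$\sum_{k\in\text{slot }j}K(\theta_{*,j},Q(k))\le m\bar K(\theta_*).$$
Use this vector in slot $j$. The rest of the proof is unchanged.

For a pair, $K(\cdot,Q)$ is continuous and nonconstant on each sphere of positive radius. Thus $\bar K<K$ and $\bar D>D$.

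In the plane, for $0\le x\le1$, Parseval's identity applied to $(1-xe^{i\phi})^{1/2}$ shows that the average of $|1-xe^{i\phi}|$ is at least $1+x^2/4$. Taking $x=|\theta|/r$ gives $\bar K(\theta)\le|\theta|^2/(2\sigma^2)$ for $|\theta|\le r$. Hence $\bar D\ge2\sigma^2$.

(b) Write $p_{12}=x_1-x_2$, and let $G(k,j)$ be the coefficient of $\varpi(j)$ in $c(k)$. The differences $\varpi(j)-p_{12}(j)^Ts(j)$ are martingale differences. Their conditional variances are
$$\sigma^2(d_1^2+d_2^2)+\sigma^4\ge\sigma^2|p_{12}(j)|^2/2.$$
For every target path independent of the noise, the total variance of $c(k)$ given that path is therefore at least
$$v_k=\frac{\sigma^2}2\sum_{j<k}|G(k,j)|^2|p_{12}(j)|^2.$$

In each period of $2\ell$ steps, let the target make one escape at a uniformly random time in the first half. Give it length $\bar\theta$, a fixed axis and an independent random sign. Consider a time $k$ in the second quarter of a period.

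If $v_k\ge\ell^{-1/2}$, then $\mathbb E|z(k)|^2\ge\ell^{-1/2}$. Otherwise put $t=\lfloor\sigma^2\sqrt\ell/8\rfloor$. With probability $t/\ell$, the escape occurred in the last $t$ steps. By Cauchy–Schwarz, its effect on the conditional mean of $c(k)$ then has norm at most
$$\bar\theta\sqrt{2tv_k}/\sigma\le\bar\theta/2.$$
Averaging over the sign gives $\mathbb E|z(k)|^2\ge\bar\theta^2t/(4\ell)$. Both cases give at least $\ell^{-1/2}/C$ on a fixed fraction of all times. ∎

## V. Conclusions

For slow drift and rare escapes, the minimax error of range-only encirclement splits into three costs. Drift costs $(4P^2\bar\nu^2)^{1/3}$ per step. A worst-case escape costs $D\log\ell$ to detect, and learning the new position costs a further $P\log\ell$. Exponential forgetting, at rate $(4\bar\nu^2/P)^{1/3}$ per step, is asymptotically optimal between escapes. To attain the escape cost, a pair must choose its baseline from the measurements.

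The results are asymptotic and assume Gaussian noise, shared measurements, known motion bounds, and escape lengths bounded away from zero. Under the stronger pointwise constraint $|\nu(k)|\le\bar\nu$, the upper bound still holds, and it is exact when $\bar\nu^{2/3}=o(\log\ell/\ell)$ because the escape episodes use no drift. The exact drift constant for that smaller class, and the case $\underline\theta=0$, are not settled here.
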